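\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\drop}{drop}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}

\title{Smallest Quasidifferential Sums and an Invariant Form of the Quasidifferential Mangasarian--Fromovitz Constraint Qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasidifferential Mangasarian--Fromovitz constraint qualification (q.d.-MFCQ) is a condition on the sums $\underline{\partial}f+\overline{\partial}f$, so its validity depends on the quasidifferentials used. We ask how small these sums can be made. For a class of functions containing all piecewise smooth ones, we compute the best possible value of the support function of the sum in any given direction. It is determined by the decrease of the slope of the directional derivative along almost straight paths, and for a generic direction straight lines suffice. This gives a necessary and sufficient condition for q.d.-MFCQ to hold for some choice of quasidifferentials. Deciding whether such a choice exists is coNP-hard, and every successful choice may have exponentially many extreme points. Finally, in dimension three and higher a typical directional derivative has no smallest sum, and its kernel in the sense of Xia is not a quasidifferential.
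\end{abstract}

\section{Introduction}

Quasidifferential calculus \cite{DR} describes the directional derivative of a nonsmooth function by a pair $[\underline{\partial}f(x),\overline{\partial}f(x)]$ of convex compact sets. The pair is not unique, and the one produced by the calculus depends on the formula by which $f$ is written. This matters for conditions involving the \emph{quasidifferential sum} $\underline{\partial}f(x)+\overline{\partial}f(x)$. Such conditions for metric regularity were studied by Uderzo \cite{Uderzo} and by Dolgopolik \cite{Dol}, who introduced q.d.-MFCQ and pointed out that it is not invariant. The later constraint qualification of \cite{Dol2} is likewise stated for fixed quasidifferentials. When q.d.-MFCQ fails, is the system to blame, or only the quasidifferentials? And is there one best choice?

In the plane the second question is settled by the theory of minimal pairs \cite{PU}. A minimal quasidifferential is unique up to translation \cite{Scholtes,Grz}, so its sum is the smallest one. In higher dimensions uniqueness fails \cite{Grz}, although reduced pairs \cite{Bauer} still have the smallest sum. The intersections of all sets $\underline{\partial}f+\overline{\partial}f$ and of all sets $\overline{\partial}f-\overline{\partial}f$ were studied by Xia \cite{Xia} under the name of kernels. Gao, Xia and Zhang \cite{GXZ} proved that in the plane they form a quasidifferential, which is thus a canonical one. As far as we know, it has remained open whether this is so in higher dimensions, and no general formula for the kernels was available there even for piecewise linear functions. Decompositions of such functions subordinate to a \emph{fixed} polyhedral complex are described in \cite{BGH}; here all decompositions compete.

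Our main result is a min--max formula for the smallest extent of the sum in a given direction. It holds in every dimension for a class that contains all piecewise smooth functions. It describes the kernels, and it characterizes the systems in this class, with any number of equations and inequalities, that satisfy q.d.-MFCQ for some choice of quasidifferentials. The formula tests the function along curves. This is noteworthy because convex curves do not even detect whether a function is a difference of convex functions \cite{VZ}. We also show that a good choice can be very expensive. Lastly, we answer the question about kernels in the negative, for an open dense set of directional derivatives in every dimension $n\ge3$.

Section~\ref{S2} introduces the quantities involved. The min--max formula is proved in Section~\ref{S3} and applied to q.d.-MFCQ in Section~\ref{S4}. Section~\ref{S5} deals with smallest sums and kernels.

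\section{Quasidifferential Sums}\label{S2}

Let $X$ be a Euclidean space of dimension $n$. We write $s(C,\cdot)$ for the support function of a set $C$, and $[t]_+=\max\{t,0\}$. Let $DS(X)$ be the space of differences of finite sublinear functions on $X$. A function $f$ is \emph{quasidifferentiable} at $x$ if $\varphi=f'(x,\cdot)$ exists and belongs to $DS(X)$.

Call a sublinear function $q$ a \emph{corrector} of $\varphi$ if $p=\varphi+q$ is sublinear. Correctors correspond bijectively to quasidifferentials through $\underline{\partial}f(x)=\partial p(0)$ and $\overline{\partial}f(x)=-\partial q(0)$. Put $w_q(e)=q(e)+q(-e)$. Then
\begin{equation}\label{supp}
s\big(\underline{\partial}f(x)+\overline{\partial}f(x),e\big)=\varphi(e)+w_q(e),\qquad
s\big(\overline{\partial}f(x)-\overline{\partial}f(x),e\big)=w_q(e).
\end{equation}
Thus the quantity to be computed is
$$
\nu_\varphi(e)=\inf\{w_q(e)\mid q\text{ is a corrector of }\varphi\}.
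$$
It is subadditive in $\varphi$. The \emph{kernels} of $\varphi$, that is, the intersections of the sets in \eqref{supp} over all quasidifferentials, are
\begin{equation}\label{kernels}
\begin{split}
K(\varphi)&=\{v\mid\langle v,e\rangle\le\varphi(e)+\nu_\varphi(e)\ \ \forall e\},\\
K_0(\varphi)&=\{v\mid\langle v,e\rangle\le\nu_\varphi(e)\ \ \forall e\}.
\end{split}
\end{equation}
Since each $w_q$ is continuous, a dense set of vectors $e$ suffices in \eqref{kernels}.

We write $\varphi\simeq\psi$ if $\varphi-\psi$ is linear, and $\varphi_x=\varphi'(x,\cdot)$. The \emph{lineality space} of $\varphi$ is the subspace
$$
L(\varphi)=\{v\mid\varphi(x+tv)=\varphi(x)+t\varphi(v)\ \ \forall x\in X,\ t\in\R\}.
$$
For sublinear $q$ it is the zero set of $w_q$. By positive homogeneity,
\begin{equation}\label{lin}
L(\varphi_x)\supseteq L(\varphi)+\R x,\qquad
\varphi_{v+\lambda x}=\varphi_x\quad(v\in L(\varphi),\ \lambda>0),\qquad\varphi_0=\varphi.
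\end{equation}
If $\pi$ is the orthogonal projection onto $L(\varphi)^\perp$, then $\varphi\simeq\varphi\circ\pi$. So $q\circ\pi$ is a corrector whenever $q$ is, and $w_{q\circ\pi}$ vanishes on $L(\varphi)$.

A \emph{piecewise linear} function is a continuous selection of finitely many linear functions. It has a piecewise linear corrector, and directional derivatives of piecewise smooth functions are piecewise linear \cite{ScholtesBook}.

If $u\colon\R\to\R$ is a difference of convex functions, let $\drop(u)$ be the total mass of the negative part of the measure $u''$. This is the total decrease of the slope of $u$.

\begin{definition}
An \emph{$\varepsilon$-path} in the direction $e$ is a continuous piecewise affine map $\gamma\colon\R\to X$ whose successive velocities $v_0,\dots,v_k$ satisfy $v_0=v_k=e$ and $\sum_i|v_i-v_{i-1}|\le\varepsilon$. For $\varphi\in DS(X)$ put
$$
V_\varphi(e)=\sup_{x\in X}\drop\big(t\mapsto\varphi(x+te)\big),\qquad
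N_\varphi(e)=\lim_{\varepsilon\to+0}\ \sup_{\gamma}\ \drop(\varphi\circ\gamma),
$$
where $\gamma$ runs over the $\varepsilon$-paths in the direction $e$.
\end{definition}

\begin{proposition}\label{P_lower}
For all $\varphi\in DS(X)$ and $e\in X$ one has $V_\varphi(e)\le N_\varphi(e)\le\nu_\varphi(e)$.
\end{proposition}

\begin{proof}
The first inequality is clear. Let $\varphi=p-q$ with $p,q$ sublinear, and let $\gamma$ be an $\varepsilon$-path. The function $q\circ\gamma$ is convex between the breaks of $\gamma$. At a break point $z$ its slope jumps by
$$
q'(z,v_i)+q'(z,-v_{i-1})\ge-\Lip(q)\,|v_i-v_{i-1}|.
$$
Hence $\drop(q\circ\gamma)\le\varepsilon\Lip(q)$, and similarly for $p$. The slope of $q\circ\gamma$ tends to $-q(-e)$ at $-\infty$ and to $q(e)$ at $+\infty$. So its total increase is at most $w_q(e)+\varepsilon\Lip(q)$. Therefore $\drop(\varphi\circ\gamma)\le w_q(e)+\varepsilon(\Lip(p)+\Lip(q))$.
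\end{proof}

\section{The Smallest Sum in a Given Direction}\label{S3}

In this section we reverse the inequalities of Proposition~\ref{P_lower}. We first localize the problem near a single line and then solve the local problem by induction.

\subsection{Gluing of Quasidifferentials}

Let $n\ge2$ and $e\ne0$, and let $x'$ denote the orthogonal projection of $x$ onto $e^\perp$. A \emph{wedge} around a unit vector $u\in e^\perp$ is a set
$$
W(u,\delta)=\{x\mid\langle u,x\rangle\ge(1-\delta)|x'|\},\qquad0<\delta<1.
$$
It is a closed convex cone containing the axis $\R e$. That local difference-of-convex decompositions can be glued goes back to Hartman \cite{Hartman}, and patching by maxima is a classical device. The point of the next statement is that gluing costs nothing in the direction $e$.

\begin{proposition}\label{P_glue}
Let $\varphi\in DS(X)$ and $c\ge0$. Suppose that for each unit vector $u\in e^\perp$ there are sublinear functions $p^u,q^u$ such that $\varphi=p^u-q^u$ on a wedge around $u$ and $w_{q^u}(e)\le c$. Then $\varphi$ has a corrector $q$ with $w_q(e)=c$. If all $q^u$ are piecewise linear, so is $q$.
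\end{proposition}

\begin{proof}
By Lebesgue's number lemma on the unit sphere of $e^\perp$, there is $\delta>0$ such that every wedge $W(u,\delta)$ lies in one of the given wedges. Choose unit vectors $u_1,\dots,u_k\in e^\perp$ with $\max_i\langle u_i,x\rangle\ge(1-\delta/2)|x'|$ for all $x$. Let $p_i,q_i$ be one of the given pairs that is valid on $W(u_i,\delta)$.

Add to both $p_i$ and $q_i$ a function $a_i|\langle e,\cdot\rangle|+b_i\langle e,\cdot\rangle$ with $a_i\ge0$, so as to obtain $q_i(\pm e)=c/2$. Now all $q_i$ coincide on $\R e$, and so do all $p_i$. Hence $|q_i-q_j|\le M|x'|$ and $|p_i-p_j|\le M|x'|$ for some $M$. Take $C>2M/\delta$ and put
$$
p(x)=\max_i\{p_i(x)+C\langle u_i,x\rangle\},\qquad
q(x)=\max_i\{q_i(x)+C\langle u_i,x\rangle\}.
$$
If $x\notin W(u_i,\delta)$, then $C\langle u_j-u_i,x\rangle>M|x'|$ for some $j$, so neither maximum is attained at $i$. For all other indices $p_i(x)=\varphi(x)+q_i(x)$. Thus $p=\varphi+q$, and $q(\pm e)=c/2$.
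\end{proof}

\subsection{Conically Smooth Functions}

\begin{definition}
A function $\varphi\in DS(X)$ is \emph{conically smooth} if for every $x\in X$ the function $\varphi-\varphi_x$ is of class $C^2$ near $x$.
\end{definition}

These functions form a vector space. It contains all piecewise linear functions, since for them $\varphi=\varphi_x$ near $x$. It also contains all functions $g\circ A$, where $A$ is linear and $g$ is positively homogeneous and $C^2$ away from the origin. So it contains the directional derivatives of all linear combinations of piecewise smooth functions and Euclidean norms of smooth mappings.

\begin{proposition}\label{P_structure}
Let $\varphi$ be conically smooth.
\begin{enumerate}
\item Each $\varphi_x$ is conically smooth, and for each $z$ one has $(\varphi_x)_z\simeq\varphi_{x+\lambda z}$ for all small $\lambda>0$.
\item There are only finitely many distinct subspaces $L(\varphi_x)$.
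\item For every line $\ell(t)=x+te$ the set $T(\ell)=\{t\mid e\notin L(\varphi_{\ell(t)})\}$ is finite, and
\begin{equation}\label{decomp}
\varphi=\sum_{t\in T(\ell)}\varphi_{\ell(t)}+\psi+\sigma,
\end{equation}
where $\psi,\sigma$ are conically smooth, $e\in L(\psi)$, and $\sigma$ is $C^2$ near every point of $\ell$. Moreover, $(\sigma\circ\ell)''=(\varphi\circ\ell)''$ outside $T(\ell)$. If $\varphi$ is piecewise linear, so are all terms in \eqref{decomp}.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $U_x$ be an open neighbourhood of $x$ on which $\varphi-\varphi_x$ is $C^2$. Then
\begin{equation}\label{near}
\varphi_y\simeq(\varphi_x)_y\qquad\forall y\in U_x.
\end{equation}
Hence $\varphi_x-(\varphi_x)_y\simeq(\varphi_x-\varphi)+(\varphi-\varphi_y)$ is $C^2$ near $y$. Take $y=x+\lambda z\in U_x$. By \eqref{lin}, $(\varphi_x)_y=(\varphi_x)_z$, and $x$ lies in the lineality space of $\varphi_x-(\varphi_x)_z$. So this function is $C^2$ near $z$ as well.

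2. We use induction on the codimension of $L(\varphi)$; the case of a linear $\varphi$ is trivial. By \eqref{lin}, each $\varphi_x$ equals either $\varphi$ or some $\varphi_y$ with $y$ on the unit sphere of $L(\varphi)^\perp$. Cover this sphere by finitely many sets $U_{x_i}$ with $x_i$ on it. Since $L(\varphi_{x_i})$ is strictly larger than $L(\varphi)$, the claim follows from \eqref{near} and the induction hypothesis.

3. The subspace $L(\varphi_{\ell(t)})$ contains $\ell(t)$, and a subspace not containing $e$ meets $\ell$ at most once. Thus the subspaces corresponding to $t\in T(\ell)$ are distinct, and $T(\ell)$ is finite.

Put $\chi=\varphi-\sum_{t\in T(\ell)}\varphi_{\ell(t)}$. The function $(\varphi_{\ell(t)})_{\ell(\tau)}$ equals $\varphi_{\ell(t)}$ if $\tau=t$. Otherwise its lineality space contains $\ell(t)$ and $\ell(\tau)$, and hence $e$. It follows that for every $\tau$ the space $L(\chi_{\ell(\tau)})$ contains $e$, and therefore the whole line $\ell$. By \eqref{near} and \eqref{lin}, $\chi_{\ell(\tau')}\simeq\chi_{\ell(\tau)}$ for $\tau'$ near $\tau$. By connectedness, $\chi_{\ell(\tau)}\simeq\psi:=\chi_x$ for all $\tau$.

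Since $\psi_{\ell(\tau)}=\psi$, the conically smooth function $\sigma=\chi-\psi$ has a linear directional derivative at each point of $\ell$. So it is $C^2$ near these points. Finally, $\psi\circ\ell$ is affine, and $\varphi_{\ell(t)}\circ\ell$ is affine on each side of $t$.
\end{proof}

Next we treat the smooth term of \eqref{decomp}.

\begin{proposition}\label{P_smooth}
Let $u\perp e$ be unit vectors and $\ell(t)=u+te$. Let $\sigma$ be conically smooth and $C^2$ near every point of $\ell$. Then for each $\varepsilon>0$ there are sublinear $p,q$ such that $\sigma=p-q$ on a wedge around $u$ and $w_q(e)=\drop(\sigma\circ\ell)+2\varepsilon$. If $\sigma$ is piecewise linear, then it is linear on a wedge around $u$.
\end{proposition}

\begin{proof}
Write unit vectors off the axis as $z=v\sin\theta-e\cos\theta$, where $v\perp e$, $|v|=1$ and $0<\theta<\pi$. Put $m=v\cos\theta+e\sin\theta$.

Near $\pm e$ the function $\sigma-\sigma_{\pm e}$ is $C^2$. Hence $\sigma_{\pm e}$ is $C^2$ near $\pm e+\lambda u$ for small $\lambda>0$. As $e\in L(\sigma_{\pm e})$, it is $C^2$ near $u$. For $v$ close to $u$ its Hessian at $z$ equals $\nabla^2\sigma_{\pm e}(v)/\sin\theta$, and this matrix annihilates $e$ and $v$, hence also $m$. Using compactness for $\theta$ away from $0$ and $\pi$, we find a wedge $W$ around $u$ and a constant $M$ such that $\sigma$ is $C^2$ near $W\setminus\R e$ and $H=\nabla^2\sigma(z)$ satisfies there
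$$
|Hm|\le M,\qquad\|H\|\le M/\sin\theta.
$$
Moreover, $\kappa(v,\theta)=\langle Hm,m\rangle$ extends continuously to $\theta\in[0,\pi]$. Shrink $W$ so that $\kappa(v,\theta)\ge\kappa(u,\theta)-\varepsilon/2$ on it.

Let $k(\theta)=[-\kappa(u,\theta)]_++\varepsilon$, and let $a\in C^2[0,\pi]$ solve $a''+a=k$. Define a positively homogeneous Lipschitz function $r$ by $r(z)=a(\theta)+C\sin\theta$. Its Hessian at $z$ has eigenvalue $0$ on $z$, eigenvalue $k(\theta)$ on $m$, and eigenvalue $(C+a\sin\theta+a'\cos\theta)/\sin\theta$ on $\{v,e\}^\perp$. Also $Hz=0$. For $\xi=\alpha m+\eta$ with $\eta\perp v,e$, and for large $C$, we get
$$
\langle\nabla^2(\sigma+r)(z)\xi,\xi\rangle\ge\tfrac{\varepsilon}{2}\alpha^2-2M|\alpha||\eta|+(C-M')|\eta|^2\ge0,
$$
where $M'$ does not depend on $C$. Thus $r$ and $\sigma+r$ are convex on the convex set $W\setminus\R e$, and by continuity on $W$. Infimal convolution with a large multiple of the norm extends them from $W$ to sublinear functions $q$ and $p$. Integration by parts gives
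$$
w_q(e)=a(0)+a(\pi)=\int_0^\pi k(\theta)\sin\theta\,d\theta .
$$
For $v=u$, the slope of $\sigma\circ\ell$ at $t=-\cot\theta$ is $\langle\nabla\sigma(z),e\rangle$. Its derivative in $\theta$ is $\langle Hm,e\rangle=\kappa(u,\theta)\sin\theta$. So the integral equals $\drop(\sigma\circ\ell)+2\varepsilon$.

If $\sigma$ is piecewise linear, its points of nonsmoothness form a finite union of closed polyhedral cones that miss $\ell$. Their projections onto $e^\perp$ are closed cones that miss $u$. So a narrow wedge around $u$ meets them only on the axis, and $\sigma$ is linear on this wedge.
\end{proof}

Call $e$ \emph{generic} for a conically smooth $\varphi$ if for every line $\ell(t)=x+te$ the sum of the subspaces
$$
Z_t=\big(L(\varphi_{\ell(t)})+\R e\big)^\perp,\qquad t\in T(\ell),
$$
is direct. By part 1 of Proposition~\ref{P_structure}, such a vector is generic for every $\varphi_x$ too. The next fact is a linear instance of the trisecant lemma and of Mather's theorem on generic projections \cite{Mather}. We include a proof.

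\begin{proposition}\label{P_generic}
The nongeneric vectors lie in a semialgebraic set with empty interior. In particular, they form a nowhere dense null set.
\end{proposition}

\begin{proof}
By Proposition~\ref{P_structure} it suffices to fix subspaces $L_1,\dots,L_k$ and consider the following semialgebraic set. It consists of all $e$ such that $x+t_ie\in L_i$ for some $x$ and distinct $t_1,\dots,t_k$, while the sum of the spaces $Z_i=(L_i+\R e)^\perp$ is not direct.

Suppose that this set has an interior point. By semialgebraic choice and cell decomposition \cite{vdD}, on some open subset of it one can choose $x$ and $t_i$ as $C^1$ functions of $e$. Let $J$ be the Jacobian of $x(\cdot)$ at a point $e$ of this subset. Differentiation gives $J\eta+t_i\eta\in L_i+\R e$ for all $\eta$. Hence $J^Tz=-t_iz$ for all $z\in Z_i$. But the sum of eigenspaces with distinct eigenvalues is direct, a contradiction.
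\end{proof}

\subsection{The Min--Max Formula}

\begin{theorem}\label{T_main}
Let $\varphi$ be conically smooth. Then
$$
\nu_\varphi(e)=N_\varphi(e)\quad\text{for all }e,\qquad
\nu_\varphi(e)=V_\varphi(e)\quad\text{for all generic }e.
$$
The infimum defining $\nu_\varphi(e)$ may be restricted to correctors with $L(q)\supseteq L(\varphi)$. If $\varphi$ is piecewise linear, it is attained by a piecewise linear corrector of this kind.
\end{theorem}

\begin{proof}
Let $\Lambda$ stand for $N$, or for $V$ if $e$ is generic. By Proposition~\ref{P_lower} it suffices to find, for each $\eta>0$, a corrector with $L(q)\supseteq L(\varphi)$ and $w_q(e)\le\Lambda_\varphi(e)+\eta$. In the piecewise linear case we need a piecewise linear one with $\eta=0$. We use induction on the codimension of $L(\varphi)$.

Let $\pi$ be the projection onto $L(\varphi)^\perp$. Replace $\varphi$ by its restriction to this subspace, and $e$ by $\pi e$. A corrector $q$ of the restriction lifts to $q\circ\pi$. A path $\gamma$ lifts to $\gamma(t)+t(e-\pi e)$ with the same drop, and for lines the sets $T(\ell)$ and the spaces $Z_t$ do not change. So we may assume that $L(\varphi)=\{0\}$. The case $e=0$ is trivial. If $n=1$, then $\varphi\simeq\alpha|\cdot|$ and we take $q=[-\alpha]_+|\cdot|$. Thus let $n\ge2$ and, by homogeneity, $|e|=1$.

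Fix a unit vector $u\perp e$. Put $\ell(t)=u+te$ and $T=T(\ell)$, and consider the decomposition \eqref{decomp}. We claim that
\begin{equation}\label{super}
\sum_{t\in T}\Lambda_{\varphi_{\ell(t)}}(e)+\drop(\sigma\circ\ell)\le\Lambda_\varphi(e).
\end{equation}
This is clear if $T=\emptyset$. Otherwise choose an $\varepsilon$-path $\gamma_t$ for each $t\in T$, and choose $R$ so that all their breaks occur in $(-R,R)$. For small $\lambda>0$ put
$$
\gamma^\lambda(t+\lambda\tau)=\ell(t)+\lambda\gamma_t(\tau),\qquad t\in T,\ |\tau|\le R.
$$
Join these pieces affinely, and continue with velocity $e$ at both ends. Then $\gamma^\lambda-\ell=O(\lambda)$ uniformly. The joining segments have velocities $e+O(\lambda)$, so $\gamma^\lambda$ is a $(|T|\varepsilon+O(\lambda))$-path. As $\lambda\to0$, we have $\varphi\circ\gamma^\lambda\to\varphi\circ\ell$ uniformly, and
$$
\frac{\varphi(\gamma^\lambda(t+\lambda\tau))-\varphi(\ell(t))}{\lambda}\to\varphi_{\ell(t)}(\gamma_t(\tau))\quad\text{uniformly for }|\tau|\le R.
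$$
This rescaling preserves slopes.

The drop of a function $g$ on an open set $O$ is the supremum of $-\int g\phi''$ over $\phi\in C_c^\infty(O)$ with $0\le\phi\le1$. It is therefore lower semicontinuous under uniform convergence. Apply this to the rescaled pieces, and to $\varphi\circ\gamma^\lambda$ on open sets whose closures miss $T$. We obtain that $\liminf_{\lambda\to0}\drop(\varphi\circ\gamma^\lambda)$ is at least $\drop(\sigma\circ\ell)$ plus the sum of the drops of $\varphi_{\ell(t)}\circ\gamma_t$ on $(-R,R)$. Let $R\to\infty$, take suprema over the $\gamma_t$, and let $\varepsilon\to0$. This proves \eqref{super} for $\Lambda=N$.

For $\Lambda=V$ take lines $\gamma_t(\tau)=z_t+\tau e$. Since the sum of the $Z_t$ is direct, there is $z$ with $z-z_t\in L(\varphi_{\ell(t)})+\R e$ for all $t\in T$. Replacing $z_t$ by $z$ does not change $\drop(\varphi_{\ell(t)}\circ\gamma_t)$. After this replacement $\gamma^\lambda=\ell+\lambda z$ is a straight line, and the same argument gives \eqref{super}.

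Since $\ell(t)\ne0$, the induction hypothesis applies to each $\varphi_{\ell(t)}$. The term $\psi$ has a corrector with $w_q(e)=0$, and Proposition~\ref{P_smooth} applies to $\sigma$. Adding the resulting decompositions and using \eqref{super}, we get $\varphi=p^u-q^u$ on a wedge around $u$, with $w_{q^u}(e)\le\Lambda_\varphi(e)+\eta$. In the piecewise linear case $q^u$ is piecewise linear and $\eta=0$. Proposition~\ref{P_glue} completes the proof.
\end{proof}

Together with \eqref{kernels}, the theorem describes both kernels in terms of the restrictions of $\varphi$ to lines with generic directions.

\begin{remark}
Suppose that a quasidifferential $[A,B]$ consisting of polytopes is known. Let $\alpha(y)$ be the oscillation of $\langle\cdot,e\rangle$ on the face of $A$ maximizing $\langle\cdot,y\rangle$. Let $\beta(y)$ be its oscillation on the face of $B$ minimizing $\langle\cdot,y\rangle$. The slope of $\varphi$ in the direction $e$ jumps at $y$ by $\alpha(y)-\beta(y)$, and the values of $\beta$ along a line add up to $w_q(e)$. So for generic $e$ the least value of the support function of a sum at $e$ is
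$$
s(A+B,e)-\min_{x}\sum_{t\in\R}\min\{\alpha(x+te),\beta(x+te)\}.
$$
In particular, $A+B$ is the smallest sum if and only if for each generic $e$ some line with direction $e$ carries no common kink of $s(A,\cdot)$ and $s(-B,\cdot)$.
\end{remark}

\begin{example}
Straight lines do not suffice for all directions. On $\R^3$ let
$$
\varphi(x)=\big[x_1-|x_2-2x_1|-|x_3-x_1|\big]_++\big[x_1-|x_2+2x_1|-|x_3+x_1|\big]_+
$$
and $e=(0,1,0)$. The first term can be positive only if $x_3>0$, and the second only if $x_3<0$. Hence $V_\varphi(e)=2$. A path in the plane $x_1=1$ that shifts slowly from $x_3=-\varepsilon$ to $x_3=\varepsilon$ crosses both ridges, so $N_\varphi(e)\ge4$.
\end{example}

\section{The Constraint Qualification}\label{S4}

Let $\overline{x}$ be a solution of the system
$$
F(x)=0,\qquad g_i(x)\le0,\quad i\in I,
$$
where $F=(f_1,\dots,f_l)$, the set $I$ is finite, and all functions are quasidifferentiable at $\overline{x}$. We discard the inactive inequalities. Put $\varphi^y=\langle y,F'(\overline{x},\cdot)\rangle$ for $y\in\R^l$, and $\psi^i=g_i'(\overline{x},\cdot)$.

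A \emph{choice of quasidifferentials} assigns a quasidifferential to each $\varphi^y$ and each $\psi^i$. Let $S(y)$ and $S_i$ be the corresponding sums. According to \cite{Dol}, q.d.-MFCQ holds for this choice if $\inf_{|y|=1}d(0,S(y))>0$ and there is a vector $\overline{h}$, orthogonal to all sets $S(y)$, such that $s(S_i,\overline{h})<0$ for all $i$.

\begin{theorem}\label{T_CQ}
Let the directional derivatives of all $f_j$ and $g_i$ at $\overline{x}$ be conically smooth. Then q.d.-MFCQ holds at $\overline{x}$ for some choice of quasidifferentials if and only if both of the following conditions hold.
\begin{enumerate}
\item For each $y\ne0$ there is $e$ with $\varphi^y(e)+N_{\varphi^y}(e)<0$. Equivalently, for each $y\ne0$ the inequality $\varphi^y(e)+V_{\varphi^y}(e)<0$ holds on a nonempty open set.
\item There is $\overline{h}$ such that $F'(\overline{x},x+t\overline{h})=F'(\overline{x},x)$ for all $x,t$, and $\psi^i(\overline{h})+N_{\psi^i}(\overline{h})<0$ for all $i$.
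\end{enumerate}
For piecewise smooth data the quasidifferentials can then be chosen to consist of polytopes.
\end{theorem}

\begin{proof}
If $\varphi^y(e)+N_{\varphi^y}(e)<0$, then by Theorem~\ref{T_main} some corrector satisfies $\varphi^y+w_q<0$ at $e$, and hence near $e$. So $\varphi^y+V_{\varphi^y}<0$ near $e$. Conversely, a nonempty open set contains a generic vector, at which $V_{\varphi^y}=N_{\varphi^y}$. Thus the two forms of condition 1 agree.

Let q.d.-MFCQ hold. Separating $0$ from $S(y)$ for $|y|=1$, and using \eqref{supp} and Proposition~\ref{P_lower}, we get condition 1. The inequalities in condition 2 follow in the same way. Let $\varphi^y=p-q$ be the chosen decomposition. The equalities $s(S(y),\pm\overline{h})=0$ give $w_p(\overline{h})+w_q(\overline{h})=0$. Hence $\overline{h}\in L(\varphi^y)$ and $\varphi^y(\overline{h})=0$ for all $y$, which is the rest of condition 2.

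Now let both conditions hold. Theorem~\ref{T_main} provides quasidifferentials with $s(S_i,\overline{h})<0$. Write $f_j'(\overline{x},\cdot)=p_j-q_j$ with $p_j,q_j$ sublinear. Composing with the projection onto $\overline{h}^\perp$, we may assume that $r=\sum_j(p_j+q_j)$ satisfies $w_r(\overline{h})=0$.

Fix a unit vector $y_0$. By Theorem~\ref{T_main} there are $e$ and a corrector $q$ of $\varphi^{y_0}$ with $\varphi^{y_0}(e)+w_q(e)<0$ and $w_q(\overline{h})=0$. Then $q+|y-y_0|r$ is a corrector of $\varphi^y$. By \eqref{supp} the corresponding sum is orthogonal to $\overline{h}$. For $y$ near $y_0$ it is also uniformly separated from the origin. Cover the unit sphere by finitely many such neighbourhoods, assign each unit vector to one of them, and extend the choice to all $y$ by positive homogeneity. This choice satisfies q.d.-MFCQ. For piecewise smooth data all correctors used can be taken piecewise linear.
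\end{proof}

\begin{remark}
The proof of necessity works for arbitrary quasidifferentiable data; sufficiency is established only in the conically smooth case. The theorem concerns the constraint qualification itself. The metric regularity theorem of \cite{Dol} additionally requires outer semicontinuity of the quasidifferential mappings, which involves points other than $\overline{x}$.
\end{remark}

\begin{example}
The gap between q.d.-MFCQ and Clarke's condition is not merely due to a poor choice. On $\R^2$ let $g(x)=[|x_1|-|x_2|]_+-\lambda x_2$ and $\overline{x}=0$. The function $|x_2|$ is a corrector. On a line with direction $e$ crossing the axis $x_2=0$ away from the origin, the slope drops by $2|e_2|$. So $\nu_g(e)=2|e_2|$, and q.d.-MFCQ can be achieved for $g\le0$ if and only if $|\lambda|>2$. The Clarke subdifferential $[-1,1]^2-(0,\lambda)$ misses the origin as soon as $|\lambda|>1$.
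\end{example}

For one inequality and a \emph{given} pair of polytopes, q.d.-MFCQ can be checked by linear programming. Optimizing the choice is much harder.

\begin{theorem}\label{T_cost}
Consider one inequality $g(x)\le0$ at $\overline{x}=0$. Let $g$ be piecewise linear and given by a quasidifferential whose two sets are convex hulls of lists of rational vectors.
\begin{enumerate}
\item It is coNP-hard to decide whether q.d.-MFCQ holds for some quasidifferential of $g$.
\item For each $d$ there is such a function on $\R^{d+2}$, given by $O(d^4)$ vectors, for which q.d.-MFCQ can be achieved, but only if $\overline{\partial}g(0)$ has at least $2^d$ extreme points.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=(x_0,y,t)\in\R\times\R^d\times\R$. Let $J_1,\dots,J_m$ be clauses, that is, nonempty sets of linear forms $\pm y_i$. Give them positive integer weights $a_k$ with sum $A$. A vector $\omega\in\{\pm1\}^d$ satisfies $J_k$ if some form in $J_k$ is positive at $\omega$. Let $\mu$ be the largest total weight of the clauses satisfied by one such vector. Fix an odd positive integer $\lambda$ and put
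\begin{gather*}
\zeta=\frac1{10A(2m+1)},\qquad\rho(x)=\max\{|x_0|,|y_1|,\dots,|y_d|\},\\
c_k(x)=\max_{\xi\in J_k}\xi(y)+\tfrac32x_0-2\rho(x),\qquad b_k(x)=a_k\big[c_k(x)-|t-2kx_0|\big]_+,\\
g(x)=\sum_kb_k(x)-\lambda t+\frac{\lambda(2m+1)}{\zeta}\rho(x).
\end{gather*}
If $c_k(x)\ge0$ and $\rho(x)>0$, then $x_0>0$, $c_k(x)\le x_0/2$, and some form in $J_k$ is positive at $y$. In particular, the sets $\{b_k>0\}$ are disjoint, so $\sum_kb_k=\max_kb_k$.

The function $q_k=a_k(2\rho+|t-2kx_0|)$ is a corrector of $b_k$, so $q_*=\sum_kq_k$ is a corrector of $g$. The function $g+q_*$ is a maximum of $m+1$ terms. Each of these terms, as well as $q_*$, is the sum of a maximum of at most $2d$ linear functions, a nonnegative multiple of $\rho$, and a sublinear function of $(x_0,t)$ with at most $2m$ pieces. Hence this quasidifferential is given by $O(m^2d^2)$ vectors, which can be listed in polynomial time.

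We claim that q.d.-MFCQ can be achieved if and only if $2\mu<\lambda$. Take $e=(0,0,1)$ and a unit vector $u\perp e$. On a narrow wedge around $u$ only the terms $b_k$ with $c_k(u)\ge0$ can be nonzero. Their clauses are satisfied by a common sign vector, and $w_{q_k}(e)=2a_k$. By Proposition~\ref{P_glue} some corrector has $g(e)+w_q(e)=2\mu-\lambda$. This proves sufficiency.

Conversely, let $g(e)+w_q(e)<0$ for some $e$ and some corrector $q$. Then $g(e)<0$, so the last coordinate of $e$ is positive, and we normalize it to $1$. It follows that $\rho(e)<\zeta/(2m+1)$ and $w_q(e)<\lambda$. For a sign vector $\omega$ consider the line
$$
\ell_\omega(\tau)=(1,\tfrac34\omega,0)+\tau e.
$$
For $0\le\tau\le2m+1$ the coordinates $x_0,y_i$ change by less than $\zeta$. So $\rho=x_0$ there, and $c_k>0$ for each clause satisfied by $\omega$. The function $t-2kx_0$ vanishes at some $\tau_k\in(2k-1,2k+1)$ and has slope at least $1-2m\rho(e)$. The slope of $c_k$ jumps by at most $2\rho(e)$. Thus for a satisfied clause the slope of $g\circ\ell_\omega$ drops at $\tau_k$ by at least $2a_k(1-\zeta)$. Since $g+q$ is convex,
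\begin{equation}\label{jump}
\text{the slope of }q\circ\ell_\omega\text{ rises at }\tau_k\text{ by at least }2a_k(1-\zeta).
\end{equation}
As $2A\zeta<1$, we get $\lambda>w_q(e)>2\mu-1$. Since $\lambda$ is odd, $\lambda>2\mu$, and the claim is proved.

Take $a_k=1$ and $\lambda=2m-1$. Then q.d.-MFCQ can be achieved exactly when the clauses cannot all be satisfied. This proves part 1.

For part 2 take $m=2d$, $J_i=\{y_i\}$, $J_{d+i}=\{-y_i\}$, $a_i=a_{d+i}=2^i$ and $\lambda=2\mu+1$. Every $\omega$ satisfies clauses of total weight $\mu$. The first $d$ clauses contribute $\beta_\omega=\sum_{\omega_i=1}2^i$ to this weight. Let $q$ and $e$ be any successful pair, normalized as above. Choose an extreme point $v_\omega$ of the face $\partial q(\ell_\omega(2d+1))$ of $\partial q(0)$. By \eqref{jump},
$$
\langle v_\omega,e\rangle+q(-e)>2\beta_\omega-1,\qquad q(e)-\langle v_\omega,e\rangle>2(\mu-\beta_\omega)-1.
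$$
Since $w_q(e)<2\mu+1$, the number $\langle v_\omega,e\rangle+q(-e)$ lies in $(2\beta_\omega-1,2\beta_\omega+2)$. These $2^d$ intervals are disjoint, so the extreme points $v_\omega$ are distinct.
\end{proof}

\section{Smallest Sums and Kernels}\label{S5}

The corrector in Theorem~\ref{T_main} depends on $e$. By \eqref{supp}, a smallest sum exists if and only if a single corrector satisfies $w_q=\nu_\varphi$ everywhere. In that case $w_q$ is a corrector too, and it corresponds to the pair $[K(\varphi),K_0(\varphi)]$. So the existence of a smallest sum implies that the kernels form a quasidifferential. We now show that for $n\ge3$ even this weaker property is exceptional.

\begin{example}\label{E_row}
Let $X=\R^n$ with $n\ge3$, and let $P$ be the plane of the first two coordinates. For $m\ge2$ and $0<r<1/(2m^2)$ put
$$
q_j(x)=\Big|x_2-\frac{j}{m^2}x_1\Big|+\sum_{i\ge3}|x_i|,\qquad k_m(x)=\sum_{j=1}^m[rx_1-q_j(x)]_+.
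$$
The $j$th term equals $\max\{rx_1,q_j\}-q_j$, a difference of $\sqrt n$-Lipschitz sublinear functions. It vanishes outside the polyhedral cone $C_j=\{q_j\le rx_1\}$. Along the line $(1,t,0,\dots,0)$ the slope of $k_m$ drops by $2$ at each of the points $t=j/m^2$.

As $r\to0$, the cones $C_j$ shrink to pairwise nonparallel rays in $P$. Fix $r=r(m)$ so small that a two-dimensional subspace containing nonzero points of two of these cones contains no $e\ne0$ with $d(e,P)\ge|e|/m$. Take such an $e$ and a unit vector $u\perp e$. All cones $C_j$ but at most one meet the span of $u$ and $e$ only at the origin. Their projections onto $e^\perp$ are closed, so they meet a narrow wedge around $u$ only at the origin. Proposition~\ref{P_glue} gives
\begin{equation}\label{cheap}
\nu_{k_m}(e)\le\max_jw_{q_j}(e)\le2\sqrt n\,|e|\qquad\text{if }d(e,P)\ge|e|/m.
\end{equation}
Since $0\le k_m\le|\cdot|$, it follows from \eqref{kernels} that both kernels of $k_m$ are bounded uniformly in $m$. Yet by Proposition~\ref{P_lower} \emph{every} sum of $k_m$ contains a vector of norm at least $2m$.

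The example also shows how much a good choice can gain. For the inequality $k_m(x)-\lambda x_3\le0$, the natural corrector $\sum_jq_j$ violates q.d.-MFCQ whenever $|\lambda|\le2m$. By the first inequality in \eqref{cheap}, applied to the third basis vector, another corrector satisfies it for all $\lambda>2$.
\end{example}

Equip $DS(X)$ with the norm $\|\varphi\|=\inf\{\Lip(p)+\Lip(q)\}$, the infimum being taken over all decompositions $\varphi=p-q$ into sublinear functions. Note that $\nu_{\pm\varphi}(e)\le2\|\varphi\|\,|e|$.

\begin{theorem}\label{T_generic}
Let $n\ge3$. There is an open dense set $\mathcal G\subset DS(X)$ such that for $\varphi\in\mathcal G$ the pair $[K(\varphi),K_0(\varphi)]$ is not a quasidifferential of $\varphi$. In particular, no $\varphi\in\mathcal G$ has a smallest quasidifferential sum. Every piecewise linear function is a limit of piecewise linear members of $\mathcal G$.
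\end{theorem}

\begin{proof}
Put $\kappa_\varphi=s(K_0(\varphi),\cdot)$. Let $\mathcal G$ consist of all $\varphi$ such that $\nu_\varphi\ge c|\cdot|$ for some $c>0$ and $\varphi+\kappa_\varphi$ is not convex. Since $K_0(\varphi)$ is symmetric, for such $\varphi$ it is not the second set of any quasidifferential.

If $\nu_\varphi\ge c|\cdot|$ and $\|\psi-\varphi\|\le c\varepsilon/2$ with $\varepsilon<1$, then $|\nu_\psi-\nu_\varphi|\le\varepsilon\nu_\varphi$. Hence $|\kappa_\psi-\kappa_\varphi|\le\varepsilon\kappa_\varphi$. Since pointwise limits of convex functions are convex, $\mathcal G$ is open.

To prove density we need the following observation. Let $\varphi\in DS(X)$, and let $k$ be piecewise linear. Then for almost every rotation $R$,
\begin{equation}\label{both}
\text{each corrector of }\varphi+k\circ R^{-1}\text{ is a corrector of both }\varphi\text{ and }k\circ R^{-1}.
\end{equation}
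Indeed, the distributional Hessian $D^2\varphi$ is a matrix-valued Radon measure. By homogeneity it has no atom at the origin. The measure $D^2k$ is concentrated on a finite union $H$ of hyperplanes through the origin. By Fubini's theorem, $|D^2\varphi|(RH)=0$ for almost all $R$. Take such an $R$, put $\psi=k\circ R^{-1}$, and let $q$ be a corrector of $\varphi+\psi$. The measure $D^2(\varphi+q)$ coincides with $D^2q$ on $RH$ and with $D^2(\varphi+\psi+q)$ off $RH$. For $D^2(\psi+q)$ the two sets exchange roles. So both measures are positive semidefinite, which proves \eqref{both}.

Now fix $\varphi$ and $\delta>0$. The function $k=-\delta\sum_i|x_i|$ satisfies $\nu_k\ge2\delta|\cdot|$ by Proposition~\ref{P_lower}. Adding a suitable rotation of $k$ and using \eqref{both}, we may assume that $\nu_\varphi\ge c|\cdot|$ with $c>0$. Choose orthonormal coordinates in which the convex function $\kappa_\varphi$ is differentiable at $(1,0,\dots,0)$. With $k_m$ from Example~\ref{E_row}, choose rotations $R_m$ tending to the identity such that \eqref{both} holds for
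$$
\psi_m=\frac{\delta}{m}\,k_m\circ R_m^{-1}.
$$
Then $\|\psi_m\|\le2\sqrt n\,\delta$ and $\nu_\varphi\le\nu_{\varphi+\psi_m}\le\nu_\varphi+\nu_{\psi_m}$.

The sets $K_0(\varphi+\psi_m)$ are therefore uniformly bounded and contain $K_0(\varphi)$. By \eqref{cheap}, $\nu_{\psi_m}(e)\to0$ for each $e\notin P$. Such vectors are dense because $n\ge3$. So every cluster point of a sequence $v_m\in K_0(\varphi+\psi_m)$ belongs to $K_0(\varphi)$. Consequently $\kappa_{\varphi+\psi_m}\to\kappa_\varphi$ uniformly on bounded sets.

Thus the convex functions $u_m(t)=\kappa_{\varphi+\psi_m}(R_m(1,t,0,\dots,0))$ converge to a function that is differentiable at $0$. Hence the increase of the slope of $u_m$ over $[-2/m,2/m]$ tends to zero. If $\kappa_{\varphi+\psi_m}$ were a corrector of $\varphi+\psi_m$, then by \eqref{both} it would be a corrector of $\psi_m$, and this increase would be at least $2\delta$. So $\varphi+\psi_m\in\mathcal G$ for all large $m$.

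Both perturbations used are piecewise linear and have norm $O(\delta)$. This proves density and the last assertion.
\end{proof}

\end{document}
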